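\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\p}{\mathbf p}
\newcommand{\eps}{\varepsilon}

\title{Counting the Sequential Apportionments\\ of Stationary Divisor Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary divisor method with cutpoint $c\in[0,1]$ awards seats one at a time. Jones, Ohlinger, and Wilson counted the periodic sequences that arise from a given integer vote vector as $c$ varies. We extend their theorem to all positive real votes and every house size $h$. For $n$ parties and $h\ge n$, we show that the largest number of sequences from one vote vector is exactly $(n-1)h-\binom n2+1$. We then let the votes vary too, numbering the parties by size. For two parties we count the sequences exactly. For every fixed $n\ge2$ and $\eps>0$, we prove that stationary methods generate $\kappa_nh^{2n-1}+O(h^{2n-2+\eps})$ sequences of length $h$, where $\kappa_n>0$ is an explicit sum of integrals. A single fixed method generates asymptotically $(\rho h^2/2)^{n-1}/(n!\,(n-1)!)$ of them, where $\rho$ is $6/\pi^2$ for the Adams and D'Hondt methods, $8/\pi^2$ for the Sainte-Lagu\"e method, and $1$ for an irrational cutpoint.
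\end{abstract}

\section{Introduction}

A divisor method decides both how many seats each party wins and in what order it wins them \cite{BY}. The order matters whenever the seats differ in value. It governs the choice of ministries in Northern Ireland \cite{OGE}, and it is the production schedule in just-in-time manufacturing \cite{BR,K}. The stationary methods, indexed by a cutpoint $c\in[0,1]$, include those of Adams ($c=0$), Sainte-Lagu\"e ($c=1/2$), and D'Hondt ($c=1$). It is natural to ask how many different orders these methods can produce.

Jones, Ohlinger, and Wilson \cite[Theorem 8]{JOW} answer this question when the votes are given integers and the sequence is followed through a full period. Their answer is an alternating sum of greatest common divisors. The period is typically the total number of votes, so it can far exceed the number of seats. There is no period at all if two votes have an irrational ratio.

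In this paper, we remove each of these restrictions. For given real votes and any house size $h$, we determine the number of sequences exactly, and we recover the theorem of \cite{JOW} as a special case. We find the rate at which this number grows with $h$, as well as its exact maximum for each $n$ and $h$. Our main result dispenses with the given vote vector: for a fixed number $n$ of parties, it is an asymptotic formula, of order $h^{2n-1}$, for the number of sequences that any stationary method can generate from any votes. For one fixed method the order drops to $h^{2n-2}$, and the leading constant depends on the arithmetic of the cutpoint.

Apart from \cite{JOW}, the closest work is that of Cembrano et al.\ \cite{CCSTV}, who represent the priorities of the parties by an arrangement of lines, as we do. They show that the apportionment for one vote vector and one house size changes at $O(n^{4/3})$ cutpoints. Summing over house sizes bounds the number of sequences by $O(n^{4/3}h)$; the exact maximum found here is at most $(n-1)h+1$. Our proof of that maximum adapts the concave chains used to study levels in arrangements \cite{AACS,Dey}.

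A second line of work concerns words that code straight lines. An apportionment sequence records the order in which a ray starting at $(-c,\ldots,-c)$ crosses the grid hyperplanes, so it is a billiard word in the $n$-cube that starts on a main diagonal. Conze, Janson, and \"Oberg \cite[Section 12]{CJO} likewise treat the cutpoint as the initial state of a dynamical system. With unrestricted starting points, Mignosi \cite{Mig} counted the words on two letters, and Berstel and Pocchiola \cite{BP} recovered his formula by counting regions in a dual arrangement. We follow their approach for two parties. On $n$ letters, B\'edaride and Hubert \cite{BH} showed that the number of all billiard words has order $h^{3n-3}$. Starting on the diagonal is a nonlinear condition for $n\ge3$, and these results do not count the words that satisfy it.

Section \ref{prelims} describes sequential apportionment in terms of claims and their times. Section \ref{two} treats two parties. Section \ref{more} treats $n$ parties, first for given votes and then for all votes. Section \ref{end} contains closing remarks, and the lattice point estimates are proved in an appendix.

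\section{Sequential Apportionment}\label{prelims}

A short house can have far fewer sequences than a full period has.

\begin{example}\label{NI}
The four largest parties in the 2022 Northern Ireland Assembly had sizes $\p=(27,25,17,9)$. These give $25$ periodic sequences \cite[Section 5]{JOW}. For eight positions, only five sequences occur:
\[
\begin{array}{c|c}
c&\text{first eight seats}\\ \hline
{[0,1/2)}&1,2,3,4,1,2,3,1\\
{[1/2,9/16)}&1,2,3,1,4,2,3,1\\
{[9/16,7/10)}&1,2,3,1,2,4,3,1\\
{[7/10,1)}&1,2,3,1,2,4,1,3\\
1&1,2,3,1,2,1,4,3
\end{array}
\]
At each change, a larger party overtakes a smaller one.
\end{example}

Let $n\ge2$, and let $\p=(p_1,\ldots,p_n)$ be real votes with $p_1\ge\cdots\ge p_n>0$.

\begin{definition}
A \emph{claim} is a pair $(i,a)$ consisting of a party $i$ and an integer $a\ge0$, called its \emph{index}. Its \emph{time} is $(a+c)/p_i$. List all claims by increasing time, with simultaneous claims listed by increasing party number. The \emph{apportionment sequence} $S_c(h,\p)$ records the parties of the first $h$ claims.
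\end{definition}

This is the usual rule of the highest quotient $p_i/(a+c)$, with the conventions of \cite{JOW} for ties and for $c=0$. We study the three numbers
\[
N(h,\p)=\#\{S_c(h,\p):c\},\qquad W_n(h,c)=\#\{S_c(h,\p):\p\},\qquad W_n(h)=\#\{S_c(h,\p):c,\p\},
\]
where $c$ ranges over $[0,1]$ and $\p$ over all vote vectors as above.

\begin{definition}
A \emph{link} is a pair of claims of different parties. It \emph{holds} at $(c,\p)$ if the two claims are simultaneous. It is \emph{active} if, in addition, fewer than $h$ claims have a strictly smaller time.
\end{definition}

For $c\in(0,1]$ and $\tau>0$, the number of claims with time less than $\tau$ is $\sum_k\lceil p_k\tau-c\rceil$. Hence, if $\sum_kp_k=1$, a link holding at time $\tau$ satisfies
\begin{equation}\label{sandwich}
\tau\le h-n\ \Longrightarrow\ \text{the link is active}\ \Longrightarrow\ \tau<h+n.
\end{equation}
Both indices of an active link are less than $h$.

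The order of two claims whose parties have equal votes does not depend on $c$. If $p_i>p_j$, cross multiplication shows that
\begin{equation}\label{cross}
(i,a)\text{ is listed before }(j,b)\iff c\ge(a-b)\alpha_{ij}-b,\qquad\text{where }\alpha_{ij}=\frac{p_j}{p_i-p_j},
\end{equation}
with equality exactly when the claims are simultaneous. Only finitely many comparisons affect the first $h$ seats. Thus $S_c(h,\p)$ is a right-continuous step function of $c$, and each sequence occurs on an interval of cutpoints. Write $\langle t\rangle=t-\lceil t\rceil+1\in(0,1]$. The case of equality in (\ref{cross}) gives the following.

\begin{lemma}\label{ties}
Let $p_i>p_j$. There is one link between $i$ and $j$ that holds at a cutpoint in $(0,1]$ for each integer $m=a-b\ge1$, and there are no others. It holds at the cutpoint $\langle m\alpha_{ij}\rangle$ and at the time $m/(p_i-p_j)$.
\end{lemma}

When the votes vary, tie-breaking creates no extra sequences.

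\begin{lemma}\label{perturb}
Let $c\in(0,1]$. For every $\p$ there is a nonempty open set of strictly decreasing vectors $\p'$ such that $S_c(h,\p')=S_c(h,\p)$ and no link is active at $(c,\p')$.
\end{lemma}

\begin{proof}
Put $p_i'=(1-i\eta)p_i$ for small $\eta>0$. Among claims of index at most $h$, this preserves strict comparisons and separates simultaneous claims in order of party number. The same is true near $\p'$.
\end{proof}

By right-continuity, a sequence for $c=0$ also occurs for some $c>0$. It follows that $W_n(h)$ is unchanged if only integer votes are allowed. In other words, it counts the initial segments of the periodic sequences studied in \cite{JOW}.

\section{Counting Sequences for Two Parties}\label{two}

For two parties, the comparisons (\ref{cross}) are linear in the pair $(c,\alpha_{12})$, and we can count exactly.

\begin{theorem}\label{W2}
For every $h\ge1$, writing $L=h-P$,
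\[
W_2(h)=1+\Big\lfloor\frac{h^2}4\Big\rfloor+\sum_{P=3}^{h-1}\ \sum_{\substack{1\le v<P/2\\ \gcd(v,P)=1}}\left(L-\Big\lfloor\frac{Lv}P\Big\rfloor-\Big\lfloor\frac{(L+1)v}P\Big\rfloor-\Big\lceil\frac LP\Big\rceil\right).
\]
\end{theorem}

\begin{proof}
The first $h$ seats are determined by comparing $(1,a)$ with $(2,b)$ for $a+b<h$. They also determine these comparisons, since one of the two claims must be among the first $h$. If $a\le b$, party $1$ comes first. So, by Lemma \ref{perturb} and (\ref{cross}), $W_2(h)$ is the number of regions into which the lines
\[
\alpha=(b+c)/m\qquad(m\ge1,\ b\ge0,\ m+2b<h)
\]
cut the half-strip $0<c<1$, $\alpha>0$. There are $\lfloor h^2/4\rfloor$ lines, and one more region than that near $c=0$. As $c$ increases, each point on $r\ge2$ lines begins $r-1$ new regions.

At such a point, $\alpha=v/u$ in lowest terms, and the lines through it form a progression $(m,b),(m+u,b+v),\ldots$. We therefore count consecutive pairs in these progressions. Put $P=u+2v$ and $s=m+2b$. The pair beginning with $(m,b)$ is present if $s<L$, and it meets inside the half-strip if $0<mv-bu<u$, that is, if $0<sv-bP<P-2v$. Thus the pairs for given $P$ and $v$ correspond to the integers $0\le s<L$ with $0<(sv\bmod P)<P-2v$.

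The indicator of $(sv\bmod P)<P-2v$ is $1-\lfloor(s+2)v/P\rfloor+\lfloor sv/P\rfloor$, and its sum over $s$ telescopes. Removing the $\lceil L/P\rceil$ multiples of $P$ gives the formula.
\end{proof}

\begin{example}
For $h=1,\ldots,6$ the formula gives $1,2,3,5,7,11$. The seven sequences of length five are $11111$, $11112$, $11121$, $11211$, $12111$, $12112$, and $12121$.
\end{example}

\section{Counting Sequences for Any Number of Parties}\label{more}

\subsection{A Given Vote Vector}

We begin with the extension of \cite[Theorem 8]{JOW} to real votes and arbitrary house sizes.

\begin{theorem}\label{exact}
For every positive vote vector $\p$ and every $h\ge1$, we have $N(h,\p)=1+|B|$, where
\[
B=\bigcup_{p_i>p_j}\left\{\langle m\alpha_{ij}\rangle:\ m\ge1,\ \sum_{k=1}^n\Big\lceil\frac{mp_k}{p_i-p_j}-\langle m\alpha_{ij}\rangle\Big\rceil<h\right\}.
\]
The sequence changes exactly at the cutpoints in $B$.
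\end{theorem}

\begin{proof}
By Lemma \ref{ties}, $B$ is the set of $c\in(0,1]$ at which a link between parties with different votes is active. A group of claims simultaneous at $c$ is listed by decreasing votes at $c$, and by increasing votes just below $c$. If the group contains different votes, its first member changes; otherwise its order is unchanged. So the first $h$ seats change exactly when $c\in B$. Since each sequence occurs on an interval, every change produces a new sequence.
\end{proof}

In Example \ref{NI}, the pair $(1,4)$ contributes $1/2$ and $1$ to $B$, the pair $(2,4)$ contributes $9/16$, and the pair $(1,3)$ contributes $7/10$. For a full period we obtain the count of \cite{JOW}, here written with Euler's function $\varphi$.

\begin{corollary}
Let the votes be integers with greatest common divisor $g$, and let $h\ge\sum_kp_k/g$. Then $N(h,\p)=1+\sum_d\varphi(d)$, where $d$ runs over the positive integers dividing $m_{ij}=(p_i-p_j)/\gcd(p_i,p_j)$ for some pair with $p_i>p_j$.
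\end{corollary}

\begin{proof}
The denominator of $\alpha_{ij}$ is $m_{ij}$, so the values of $\langle m\alpha_{ij}\rangle$ are the multiples of $1/m_{ij}$ in $(0,1]$, and all occur with $m\le m_{ij}$. For these $m$, the $k$th ceiling in Theorem \ref{exact} is at most $p_k/g$. The inequality is strict for $k=i$, where the argument is an integer. So all these values lie in $B$. Now sort them by denominator.
\end{proof}

When some ratio is irrational, the count is unbounded. Consider a nonempty set $I$ of pairs $(i,j)$ with $p_i>p_j$ and $\alpha_{ij}$ irrational. The integer vectors $(g_{ij})_{(i,j)\in I}$ for which all the numbers $g_{ij}\alpha_{ij}$ agree modulo $1$ form a group. It is cyclic, because one coordinate determines the others. Call $I$ \emph{resonant} if this group has a generator $g^I$ with positive entries. Call $\p$ \emph{generic} if its entries are distinct, every $\alpha_{ij}$ is irrational, and only singletons are resonant. Almost every $\p$ is generic, since the rational functions $\alpha_{ij}$ have different poles.

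\begin{theorem}\label{growth}
Fix $\p$ with $\sum_kp_k=1$. Then $N(h,\p)=\gamma h+O(1)$ as $h\to\infty$, where
\[
\gamma=\sum_{I\text{ resonant}}(-1)^{|I|+1}\min_{(i,j)\in I}\frac{p_i-p_j}{g^I_{ij}}.
\]
The rate $\gamma$ is positive if and only if some $p_i/p_j$ is irrational. For generic $\p$ it equals $\sum_{i<j}(p_i-p_j)$, which is $n$ times the Gini coefficient of the votes.
\end{theorem}

\begin{proof}
Pairs with rational $\alpha_{ij}$ contribute $O(1)$ elements to $B$. By (\ref{sandwich}), $B$ therefore differs in $O(1)$ elements from the union of the sets $\{\langle m\alpha_{ij}\rangle:1\le m\le(p_i-p_j)h\}$ with $\alpha_{ij}$ irrational. The intersection of these sets over $I$ is empty unless $I$ is resonant. If it is, the elements correspond to the integers $t\ge1$ with $tg^I_{ij}\le(p_i-p_j)h$ throughout $I$. Inclusion--exclusion gives $\gamma$. Each irrational pair alone shows that $\gamma\ge p_i-p_j$, and the other assertions follow.
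\end{proof}

We next find the greatest possible effect of the choice of cutpoint.

\begin{theorem}\label{max}
For all $n\ge2$ and $h\ge1$,
\[
\max_{\p}N(h,\p)=\begin{cases}\binom h2+1&\text{if }h\le n,\\[2pt] (n-1)h-\binom n2+1&\text{if }h\ge n.\end{cases}
\]
The maximum is attained by the integer votes $p_i=h^{n-i}$.
\end{theorem}

\begin{proof}
The stated value is $1+\sum_{r=1}^h(\min(r,n)-1)$. Choose a positive cutpoint for each of the finitely many sequences of $\p$. One perturbation as in Lemma \ref{perturb} serves for all of them, so for the upper bound we may assume that $\p$ is generic. Then at most one link holds at each $c\in(0,1]$.

For a small $c>0$, place a token on each of the first $h$ claims, and let $c$ increase. At each $c\in B$, a claim $(i,a)$ overtakes a claim $(j,b)$ with $i<j$. If $(j,b)$ leaves the first $h$ places, pass its token to $(i,a)$. In either case, charge $c$ to the pair consisting of $j$ and the token now on $(i,a)$.

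The time of a token is continuous and strictly increasing in $c$, and tokens pass only to larger parties. After the charge, the time of this token thus grows at a rate less than $1/p_j$. At any $c'\in(c,1]$ it lies strictly between $(b+c)/p_j$ and $(b+c')/p_j$. No claim of party $j$ has its time in that interval, so the same pair is never charged again. Each token is therefore charged at most $n-1$ times. For $r\le\min(n,h)$, the $r$th token starts on $(r,0)$, so its time is always at most $c/p_r$. It can be charged only with $2\le j\le r$. This proves the upper bound.

Now let $h\ge2$ and $p_i=h^{n-i}$; the case $h=1$ is trivial. For $2\le j\le n$ and $1\le a\le h-j+1$, the claims $(1,a)$ and $(j,0)$ are simultaneous at $c=a/(h^{j-1}-1)\le1$. Their time is at most $1/p_2$, so exactly $a+j-2<h$ claims come earlier. These cutpoints are distinct, because $(h-1)/(h^j-1)<1/(h^{j-1}-1)$. Their number is $\sum_{r=1}^h(\min(r,n)-1)$.
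\end{proof}

\subsection{All Vote Vectors}

From now on $n$ is fixed, $h\to\infty$, and implied constants may depend on $n$ and $\eps$. Let $\Delta_k$ be the set of positive vectors in $\mathbb R^k$ with sum $1$, with the measure $dp_1\cdots dp_{k-1}$. With $p_{k+1}=p_1$, define the polynomial $\Psi_k$ and the positive number $J_k$ by
\[
\Psi_k(\p,\tau)=\Big(\prod_{s=1}^kp_s\tau_s\Big)\sum_{s=1}^k\frac1{\tau_s}\Big(\frac1{p_s}-\frac1{p_{s+1}}\Big),\qquad J_k=\int_{\Delta_k}\int_{[0,1]^k}|\Psi_k|\,d\tau\,d\p.
\]

\begin{theorem}\label{main}
For fixed $n\ge2$ and $\eps>0$,
\[
W_n(h)=\kappa_nh^{2n-1}+O(h^{2n-2+\eps}),\qquad\kappa_n=\sum_{k=2}^n\frac{\theta_k\,(2k-1)!\,J_k}{2^{n-k+1}\,k\,(n-k)!\,(n+k-1)!},
\]
where $\theta_2=6/\pi^2$ and $\theta_k=1$ for $k\ge3$.
\end{theorem}

For instance, $\Psi_2=(p_1-p_2)(\tau_1-\tau_2)$ and $J_2=1/6$. Hence $\kappa_2=1/(4\pi^2)$ and $\kappa_3=1/(32\pi^2)+J_3/6$.

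The proof uses the familiar device of counting the cells of an arrangement by their lowest vertices \cite[Section 6.1]{Mat}. Two things need care here. The parameters that give one sequence need not form a convex set, and arithmetic coincidences can put many walls through one vertex.

For the rest of the paper we drop the ordering of the votes. We identify $\p\in\Delta_n$ with the vector $x$ given by $x_i=\log(p_i/p_1)$, and we take $c\in(0,1]$. A \emph{word} is an element $w$ of $\{1,\ldots,n\}^h$ containing every letter. It specifies a list of $h$ claims, the $(a+1)$st occurrence of $i$ being $(i,a)$. Its \emph{constraints} say that each listed claim is no later than the next, and that the last is no later than the first unlisted claim of each party. We discard comparisons within one party. The constraint that $(i,a)$ be no later than $(j,b)$ reads
\begin{equation}\label{constraint}
x_i-x_j\ge\log\frac{a+c}{b+c}.
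\end{equation}
We regard it as a link directed from $j$ to $i$; its indices are less than $h$. Let $K_w(c)$ be the set of solutions with $x_1=0$. Call $w$ \emph{feasible} at $c$ if its constraints can all be satisfied strictly. By the standard criterion for difference constraints, this happens exactly when the right sides of (\ref{constraint}) have negative sum around every directed cycle.

In a strict solution, the parties first appear in decreasing order of votes. By Lemma \ref{perturb}, the words feasible at $c$ are therefore the $n!$ relabelings of each sequence $S_c(h,\p)$ in which every party has a seat. Any other sequence omits party $n$ and is an $(n-1)$-party sequence. So, with $W_1=1$,
\begin{equation}\label{relabel}
W_n(h)=\frac1{n!}\#\{w:\ w\text{ is feasible at some }c\}+O(W_{n-1}(h)),
\end{equation}
and likewise for a fixed $c$. We use two facts about a point $x\in K_w(c)$.

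\begin{itemize}
\item[(F1)] \emph{The constraints tight at $x$ are active links, and $w$ is feasible at $c$ if and only if they contain no directed cycle. At most $n!$ words feasible at $c$ share the point $x$.}

A tight constraint involves one of the first $h$ claims, so it is active. A tight directed cycle has sum zero. If there is none, some linear order of the parties agrees with all tight constraints, and perturbing $x$ in that order makes them strict. The word is recovered from $x$ by breaking ties in that order.

\item[(F2)] \emph{The set $K_w(c)$ has a coordinatewise least point $x_w(c)$. We have $x=x_w(c)$ if and only if every party can be reached from party $1$ along constraints tight at $x$.}

The set is closed, closed under coordinatewise minima, and bounded below because $(i,0)$ is no later than $(1,h)$. Summing along a tight path from $1$ to $i$ shows that $x_i$ is minimal. If some parties cannot be reached, their coordinates can be lowered together.
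\end{itemize}

We view a set of links as a multigraph on the parties. A cycle of $k\ge2$ links $\{(i_s,a_s),(i_{s+1},b_s)\}$, with $i_{k+1}=i_1$, has the polynomial
\[
\Phi(t)=\prod_{s=1}^k(a_s+t)-\prod_{s=1}^k(b_s+t),
\]
of degree at most $k-1$. Its links can hold together at $c$ exactly when $\Phi(c)=0$. The cycle is \emph{proper} if $\Phi$ is not the zero polynomial, that is, if the multisets $\{a_s\}$ and $\{b_s\}$ differ.

\begin{definition}
A \emph{configuration} $(G,c)$ consists of $n$ links that connect all the parties and whose unique cycle is proper, together with a root $c\in(0,1]$ of its polynomial. It is \emph{located} at the unique $(c,\p)$ where all its links hold, and is \emph{active} if they are all active there. It is \emph{primitive} if its cycle has length at least $3$, or consists of $\{(i,a),(j,b)\}$ and $\{(i,a'),(j,b')\}$ with $\gcd(a-a',b-b')=1$.
\end{definition}

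For a word that is feasible somewhere, let $c_w$ be the infimum of the cutpoints at which it is feasible.

\begin{lemma}\label{origin}
Only $O(h^{2n-2})$ words have $c_w=0$. If $c_w>0$, then $w$ is feasible just above $c_w$ but not at $c_w$, and $K_w(c_w)\ne\emptyset$. We call $(c_w,x_w(c_w))$ the \emph{origin} of $w$. Each such word can be assigned an active configuration located at its origin, with no configuration used more than $n\cdot n!$ times.
\end{lemma}

\begin{proof}
Cut $(0,1)$ at the roots of all proper cycles with indices less than $h$. Feasibility is an open condition on $c\in(0,1]$ and is constant on each of the resulting open intervals. So $c_w$ is the left endpoint of one of them, $w$ is feasible throughout it, and $w$ is not feasible at $c_w$ if $c_w>0$. Let $c'$ be the midpoint of this interval.

By (F2) there is a spanning tree $T$ of constraints tight at $x_w(c')$, directed away from party $1$. The pair $(T,c_w)$ determines $c'$ and $x_w(c')$, so it belongs to at most $n!$ words by (F1). There are $O(h^{2n-2})$ trees, which proves the first assertion.

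Suppose $c_w>0$, and let $x(t)$ be the point at which the links of $T$ hold for the cutpoint $t$. The slack of any other constraint $e$ at $x(t)$ has the sign of $\Phi(t)$ for the cycle in $T\cup\{e\}$, suitably oriented. This sign is constant on our interval. By continuity $x(c_w)\in K_w(c_w)$, and by (F2) it is the least point. By (F1), some $e$ is tight at $x(c_w)$ but not at $x(c')$. Its cycle is proper, and we assign $(T\cup\{e\},c_w)$ to $w$. A configuration contains at most $n$ spanning trees.
\end{proof}

\begin{definition}
A point $(c,\p)$ with $0<c<1$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The active links connect all parties and consist of a \emph{core} with trees attached. The core is a cycle of length at least $3$, or a bundle of $r\ge2$ parallel links.
\item[(R2)] No claim is in two active links, and each party has a claim of positive index in an active link.
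\item[(R3)] For every cycle of active links, $\Phi'$ has no zero in $(0,1]$.
\end{itemize}
\end{definition}

\begin{lemma}\label{regular}
The number of words with a given regular point as origin equals the number of primitive active configurations located there.
\end{lemma}

\begin{proof}
Let the point be $(c,x)$. By (R2), the words $w$ with $x\in K_w(c)$ correspond bijectively to the orientations of the active links. Indeed, each orientation fixes the order of the first $h$ claims, different orientations give different lists, and every party appears. The tight constraints of $w$ are exactly the oriented active links.

We claim that $w$ has origin $(c,x)$ if and only if
\begin{itemize}
\item[(i)] the core contains a directed cycle,
\item[(ii)] every directed cycle in the core has negative sum just above $c$, and
\item[(iii)] every link outside the core points away from party $1$.
\end{itemize}
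These conditions are necessary by Lemma \ref{origin}, (F1), and (F2). Suppose that they hold. By (R3), the sum around a directed cycle is positive on $(0,c)$ and zero at $c$, so $w$ is not feasible on $(0,c]$. For $c'$ just above $c$, (ii) provides a strict solution of the constraints in the core. By (i), every link of the core lies on a directed cycle, so its slack tends to zero as $c'\downarrow c$. Give each remaining active link the slack $c'-c$. The resulting point tends to $x$, so it eventually satisfies all the other constraints strictly. Thus $c_w=c$. The core is strongly connected, so (iii) and (F2) give $x=x_w(c)$.

If the core is a cycle of length at least $3$, exactly one of its two cyclic orientations satisfies (ii). There is one word and one configuration.

Suppose the core is a bundle of $r$ links $\{(i,a),(j,b)\}$. By (R3), the $r$ numbers $\log((a+t)/(b+t))$ are distinct and in a fixed order for $t\in(c,1]$. An orientation makes each of them a lower or an upper bound for $x_i-x_j$. Conditions (i) and (ii) say that both kinds occur and that all lower bounds lie below all upper bounds. This gives $r-1$ words. The pairs $(a,b)$ are $r$ successive lattice points on a line, and two of them have a primitive difference exactly when they are neighbors. This gives $r-1$ primitive configurations.
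\end{proof}

The next two estimates are proved in the appendix.

\begin{lemma}\label{volume}
There are $n!\,\kappa_nh^{2n-1}+O(h^{2n-2}\log h)$ primitive active configurations.
\end{lemma}

\begin{lemma}\label{rare}
Only $O(h^{2n-2+\eps})$ active configurations are located at points that are not regular.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{origin} and \ref{rare}, all but $O(h^{2n-2+\eps})$ of the words that are feasible somewhere have a regular origin. By Lemmas \ref{regular}, \ref{volume}, and \ref{rare}, there are $n!\,\kappa_nh^{2n-1}+O(h^{2n-2+\eps})$ words with a regular origin. Apply (\ref{relabel}) and induction on $n$.
\end{proof}

\subsection{A Given Method}

For a fixed cutpoint, spanning trees take the place of configurations, and the constant has a closed form. Put $\rho(c)=1$ if $c$ is irrational. If $c$ has denominator $q$ in lowest terms, put
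\[
\rho(c)=\sum_{\substack{1\le t\le q\\ \gcd(t,q)=1}}\frac1{t^2}\Bigg/\sum_{\substack{t\ge1\\ \gcd(t,q)=1}}\frac1{t^2}.
\]
This is the known density of the points of $(\mathbb Z+c)^2$ visible from the origin; see Marklof and Str\"ombergsson \cite[Section 2]{MS}. The following theorem is also proved in the appendix.

\begin{theorem}\label{fixedc}
For fixed $n\ge2$, $c\in[0,1]$, and $\eps>0$,
\[
W_n(h,c)=\frac1{n!\,(n-1)!}\Big(\frac{\rho(c)h^2}2\Big)^{n-1}+O(h^{2n-3+\eps}),
\]
where the implied constant may also depend on $c$.
\end{theorem}

\begin{example}
We have $\rho(0)=\rho(1)=6/\pi^2$ and $\rho(1/2)=8/\pi^2$. As $h\to\infty$, the Sainte-Lagu\"e method therefore generates $(4/3)^{n-1}$ times as many sequences as the D'Hondt method.
\end{example}

\section{Conclusion}\label{end}

For four parties and eight positions, as in Example \ref{NI}, Theorem \ref{max} allows at most $19$ sequences, and the Northern Ireland data give five. More generally, for fixed $n$, varying the cutpoint alone gives at most linearly many sequences in $h$. Varying the votes alone gives order $h^{2n-2}$, and varying both gives order $h^{2n-1}$. In particular, any fixed finite list of stationary methods produces only a fraction $O(1/h)$ of all stationary sequences.

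Several questions remain. We have not evaluated $J_k$ in closed form for $k\ge3$, and our error terms are not uniform in $n$. We have also not treated nonstationary families, such as the power-mean methods.

\section*{Appendix}

We use three standard tools. The first is the divisor bound: a positive integer $M$ has $O(M^\eps)$ divisors \cite[Theorem 315]{HW}.

The second is Davenport's principle \cite{Dav}. If $X$ is a semialgebraic subset of an axis-parallel box in $\mathbb R^d$ with sides $L_1,\ldots,L_d\ge1$, then
\begin{equation}\label{dav}
|X\cap\mathbb Z^d|=\operatorname{vol}X+O\big(L_1\cdots L_d/\min_iL_i\big).
\end{equation}
The constant depends only on $d$ and on the \emph{complexity} of $X$, meaning the number and degrees of its defining polynomials. (Each axis-parallel line meets $X$ in boundedly many intervals, so sums can be replaced by integrals one coordinate at a time.)

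The third is the weighted form of Cayley's formula \cite{Moon}. For $\p\in\Delta_n$ and a nonempty set $C$ of parties,
\begin{equation}\label{cayley}
\sum_{\text{trees }T}\ \prod_{ij\in T}p_ip_j=p_1\cdots p_n,\qquad\sum_{\text{forests with root set }C}\ \prod_{i\notin C}p_{\operatorname{parent}(i)}=\sum_{i\in C}p_i,
\end{equation}
where the trees and forests have vertex set $\{1,\ldots,n\}$.

\subsection*{Counting Configurations}

A \emph{shape} is a connected loopless multigraph on the parties with $n$ distinguishable edges. Let its cycle $C$ have length $k$. For an edge $e\notin C$, let $e^+$ be its endpoint nearer to $C$. For $\p\in\Delta_n$ and edge times $\tau=(\tau_e)$, put
\[
D(\p,\tau)=|\Psi_k|\prod_{e\notin C}p_{e^+}\tau_e,
\]
where $\Psi_k$ is evaluated at the votes and times along $C$.

\begin{lemma}\label{shape}
Let $H\ge1$, and let $E\subseteq\Delta_n\times(0,1]^n$ be semialgebraic of bounded complexity. The number of configurations of a given shape whose votes and times satisfy $(\p,\tau/H)\in E$ is $H^{2n-1}\int_ED+O(H^{2n-2})$.
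\end{lemma}

\begin{proof}
For each edge $e$ and each endpoint $i$, put $z_{e,i}=p_i\tau_e$. Orient the edges, cyclically on $C$. For $e=(i,j)$, put $u_e=\log(z_{e,i}/z_{e,j})$ and $v_e=\log z_{e,j}$, and let $f=\sum_{e\in C}u_e$. The map $(\p,\tau)\mapsto z$ is a bijection from $\Delta_n\times\mathbb R_{>0}^n$ onto the hypersurface $V=\{f=0\}$ in $\mathbb R_{>0}^{2n}$.

Let $y(z)\in\mathbb R^{2n-1}$ list the differences between one chosen coordinate of $z$ and the others. A fiber of $y$ is a line in the direction $\mathbf 1=(1,\ldots,1)$. Along it, the equation of $V$ equates two monic polynomials of degree $k$. Call $y$ \emph{exceptional} if they coincide. The exceptional $y$ lie in finitely many hyperplanes, and every other fiber meets $V$ in at most $k-1$ points.

In a configuration, the coordinates of $z$ are the indices plus $c$. Conversely, a point $z\in V$ with $y(z)$ integral determines $c\in(0,1]$ and nonnegative indices. So the configurations are exactly the points of $V$ over nonexceptional integer vectors $y$.

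Let $\nu(y)$ be the number of points of $E$ over $y$, with $\nu(y)=0$ for exceptional $y$. By homogeneity, the required number is $\sum_{y\in\mathbb Z^{2n-1}}\nu(y/H)$. By the Tarski--Seidenberg theorem, the sets $\{\nu\ge j\}\subseteq[-1,1]^{2n-1}$ are semialgebraic of bounded complexity. Hence (\ref{dav}) gives $H^{2n-1}\int\nu+O(H^{2n-2})$. By the area formula, it remains to show that $(\p,\tau)\mapsto y$ has absolute Jacobian $D$.

Up to sign, the form $dy$ is the contraction of the volume form $dz$ with $\mathbf 1$. Fix $e_1\in C$, and let $\Pi$ be the product of all coordinates of $z$. Then
\[
dz=\pm\Pi\,df\wedge\bigwedge_{e\ne e_1}du_e\wedge\bigwedge_edv_e,\qquad\text{so}\qquad dy|_V=\pm\Pi\,(\partial_{\mathbf 1}f)\bigwedge_{e\ne e_1}du_e\wedge\bigwedge_edv_e.
\]
On $V$ we have $u_e=x_i-x_j$. The edges other than $e_1$ form a tree, so $\bigwedge_{e\ne e_1}du_e=\pm dx_2\cdots dx_n=\pm d\p/(p_1\cdots p_n)$. We may then replace $dv_e$ by $d\tau_e/\tau_e$. The absolute Jacobian is thus
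\[
\frac{\prod_{e=(i,j)}p_ip_j\tau_e}{p_1\cdots p_n}\ \bigg|\sum_{e=(i,j)\in C}\frac1{\tau_e}\Big(\frac1{p_i}-\frac1{p_j}\Big)\bigg|=D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{volume}]
By (\ref{sandwich}), it suffices to count the primitive configurations with all times at most $H$, for $H=h\pm n$. For a shape with $k\ge3$, Lemma \ref{shape} applies directly.

For $k=2$, make a unimodular change of the coordinates $y$ so that $a-a'$ and $b-b'$ are two of them. These are not both zero, and have absolute value at most $H$. For $d\le H$, (\ref{dav}) shows that both are divisible by $d$ in $d^{-2}H^{2n-1}\int D+O(H^{2n-2}/d)$ configurations. M\"obius inversion gives the factor $\theta_2$ and the error $O(H^{2n-2}\log H)$.

There are $n!/(2k(n-k)!)$ cycles of length $k\ge3$. The same weight is correct for $k=2$, since distinguishing the two parallel edges counts each configuration twice. Fix the cycle $1,\ldots,k$. Integrating the other times gives $2^{k-n}$, and summing over the attached forests gives $\sigma=p_1+\cdots+p_k$ by (\ref{cayley}). The function $\sigma|\Psi_k|$ is homogeneous of degree $k$ in the votes. So, for $k<n$,
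\[
\int_{\Delta_n}\int_{[0,1]^k}\sigma|\Psi_k|=J_k\int_0^1\frac{\sigma^{2k-1}(1-\sigma)^{n-k-1}}{(n-k-1)!}\,d\sigma=\frac{(2k-1)!}{(n+k-1)!}J_k,
\]
and the last expression is also correct for $k=n$. Multiplying these factors and summing over $k$ gives $n!\,\kappa_n$.
\end{proof}

\subsection*{Coincidences Are Rare}

Let $q$ denote the denominator of $c$, with $q=\infty$ if $c$ is irrational. For large $h$, a rational root of a proper cycle with indices less than $h$ has $q\le h^{n+1}$, because $q$ divides the leading coefficient of $\Phi$.

\begin{lemma}\label{product}
Let $2\le\ell\le n$ and $\lambda>0$, and let $c\in(0,1]$ have $q\le h^{n+1}$ or $q=\infty$. The number of solutions of
\[
\prod_{s=1}^\ell(a_s+c)=\lambda\prod_{s=1}^\ell(b_s+c)
\]
in integers $0\le a_s,b_s<h$ with different multisets $\{a_s\}$ and $\{b_s\}$ is $O(h^{2\ell-3+\eps}(1+h/q))$, uniformly in $c$ and $\lambda$.
\end{lemma}

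\begin{proof}
It suffices to treat $\ell=2$. Indeed, for $\ell\ge3$, the solutions with $\{a_1,a_2\}\ne\{b_1,b_2\}$ are bounded by fixing the other $2\ell-4$ variables. In the remaining solutions these four variables have $O(h^2)$ values, and $b_\ell$ is determined by the others, giving $O(h^{2\ell-3})$.

\emph{Rational $c$.} Write $c=r/q$, $A_s=qa_s+r$, and $B_s=qb_s+r$. These are positive integers at most $qh$, prime to $q$, and $A_1A_2=\lambda B_1B_2$.

Suppose $\lambda\ne1$ and a solution exists. Then $\lambda=u/v$ in lowest terms, where $u,v\le(qh)^2$ are prime to $q$ and $u\equiv v\pmod q$. By symmetry we may assume $u>q$. Each solution has $d_1\mid A_1$ and $d_2\mid A_2$ for some factorization $u=d_1d_2$. For a given factorization there are at most $(h/d_1+1)(h/d_2+1)\le h^2/q+2h+1$ choices of $(a_1,a_2)$. The divisor bound limits both the number of factorizations and the number of $(B_1,B_2)$ for each choice to $O(h^{\eps/2})$.

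Suppose $\lambda=1$. Then $(A_1,B_1)=g(u,v)$ and $(B_2,A_2)=g'(u,v)$ with $\gcd(u,v)=1$. The multisets differ, so $u\ne v$ and $g\ne g'$. Modulo $q$ we have $u\equiv v$ and $g\equiv g'\equiv ru^{-1}$. Put $M=\max(u,v)$. For each $M$ there are at most $2M/q$ pairs $(u,v)$. Since $q<\max(g,g')\le qh/M$, we have $M\le h$, and there are at most $(2h/M)^2$ pairs $(g,g')$. Summing over $M$ gives $O(h^2\log h/q)$.

\emph{Irrational $c$.} Put $X=a_1a_2$ and $Y=a_1+a_2$. The value of $(a_1+c)(a_2+c)=X+Yc+c^2$ determines $(X,Y)$, and hence $\{a_1,a_2\}$. It follows that there are no solutions for $\lambda=1$. It also follows, by cross multiplication, that
\begin{equation}\label{unique}
\text{a number other than $1$ equals $(a+c)/(b+c)$ for at most one integer pair $(a,b)$.}
\end{equation}
Let $\lambda\ne1$, fix $b_1$, and put $\xi=\lambda(b_1+c)$. At most one $b_1$ makes $\xi$ rational, and by (\ref{unique}) at most one puts $\xi$ in $\mathbb Z+c$. These two values give $O(h)$ solutions.

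Consider any other $b_1$. The rational pairs $(X,Y)$ with $X+Yc+c^2\in\xi(c+\mathbb Q)$ lie on one line, since $(X,Y)\mapsto X+Yc+c^2$ is an injective affine map over $\mathbb Q$. No two of them have the same $Y$, since $\xi$ is irrational. If the solutions give at most one pair $(X,Y)$, there are at most two solutions. Otherwise the line has an equation $uX+vY=t$ with integer coefficients of size $O(h^3)$ and $u\ne0$. Then
\[
(ua_1+v)(ua_2+v)=ut+v^2.
\]
If the right side is nonzero, the divisor bound leaves $O(h^\eps)$ choices of $(a_1,a_2)$, each of which determines $b_2$. If it is zero, then one of $a_1,a_2$, say $a_1$, equals $-v/u$. The equation $(a_2+c)/(b_2+c)=\xi/(a_1+c)\ne1$ has at most one solution by (\ref{unique}). Summing over $b_1$ gives $O(h^{1+\eps})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rare}]
We show that each of four classes contains $O(h^{2n-2+\eps})$ active configurations, and then that all others are located at regular points. Put $H=h+n$. We allow $\eps$ to change by constant factors.

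(a) \emph{The cutpoint is $c=1$.} Lemma \ref{product} with $q=\lambda=1$ allows $O(h^{2k-2+\eps})$ cycles of length $k$. Each of the other $n-k$ links has $O(h^2)$ choices.

(b) \emph{Two votes are equal, two of the $2n$ indices are equal, or an index off the cycle is zero.} The first two conditions confine $(\p,\tau/H)$ to a set of measure zero, so Lemma \ref{shape} applies. For the third, note that there are $O(h^{2k-1})$ pairs $(C,c)$ consisting of a proper $k$-cycle with indices less than $h$ and a root in $(0,1]$. This is because the differences of its indices leave at most $k-1$ values of $a_1+c$. The links off the cycle then have $O(h^{2(n-k)-1})$ choices.

(c) \emph{The derivative $\Phi'$ has a zero in $(0,1]$.} Since $\Phi''=O(h^{k-2})$ on $[0,1]$, we have $\Phi'(c)=O(h^{k-2})$. But $\Phi'(c)=\Psi_k(\p,\tau)$, which is homogeneous of degree $k-1$ in $\tau$. So $(\p,\tau/H)$ lies in a set $E=\{|\Psi_k|\le K/H\}$ with $K$ constant. As $D\le|\Psi_k|$, we have $\int_ED=O(1/H)$, and Lemma \ref{shape} applies.

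(d) \emph{The configuration is not in class} (b), \emph{and there is an active link $e\notin G$ such that $G\cup\{e\}$ has no three parallel links.} We first check that every cycle in $G\cup\{e\}$ is proper. Two parallel links between $i$ and $j$, with times $\tau\ne\tau'$, have
\begin{equation}\label{slope}
\Phi'=\pm(p_i-p_j)(\tau-\tau')\ne0.
\end{equation}
A longer cycle contains at least two links of $G$. They supply two different numbers $a_s$, neither equal to any $b_s$ from $G$, while $e$ supplies at most one $b_s$. So this cycle is proper too.

The connected multigraph $G\cup\{e\}$ has $n+1$ links. It contains either two cycles with no common link, or three internally disjoint paths between two parties. In the first case, call the cycles $C$ and $Q$. In the second, let $Q$ be a longest path and $C$ the union of the other two. Let $C$ have $k$ links and $Q$ have $\ell$ links; in both cases $\ell\ge2$. The indices along $Q$ satisfy the equation of Lemma \ref{product}. In the first case $\lambda=1$ and $Q$ is proper. In the second, $\lambda$ is the ratio of the votes at the ends of $Q$, which is determined by $(C,c)$ and is not $1$. So the multisets differ in both cases, and each $(C,c)$ allows $O(h^{2\ell-3+\eps}(1+h/q))$ choices of $Q$.

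There are at most $q$ cutpoints with a given denominator $q\le h$, and Lemma \ref{product} allows $O(h^{2k-2+\eps}/q)$ cycles $C$ for each. Using the count in (b) for $q>h$, we obtain
\[
\sum_{(C,c)}\Big(1+\frac hq\Big)=O(h^{2k-1})+O\Big(\sum_{q\le h}q\cdot\frac{h^{2k-2+\eps}}q\cdot\frac hq\Big)=O(h^{2k-1+2\eps}).
\]
Each of the other $n+1-k-\ell$ links has $O(h^2)$ choices. This bounds class (d), since
\[
(2k-1)+(2\ell-3)+2(n+1-k-\ell)=2n-2.
\]

Finally, take an active configuration in none of these classes. Then $c<1$, and any active link outside $G$ is parallel to both links of a $2$-cycle in $G$. This gives (R1). Condition (R3) follows from (c) and (\ref{slope}). A party off the cycle has a positive index, and a party on it has two different indices, one of which is positive. If a claim were in two active links, three simultaneous claims would form an active triangle. At least two of its links would belong to $G$, and their common claim would repeat an index. This proves (R2).
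\end{proof}

\subsection*{A Fixed Cutpoint}

\begin{proof}[Proof of Theorem \ref{fixedc}]
At $c=0$ the $n$ claims of index zero come first, and $(i,a+1)$ has the time that $(i,a)$ has at $c=1$. So $W_n(h,0)=W_n(h-n,1)$ for $h>n$, as also follows from \cite[Theorem 1]{JOW}. We may assume $c>0$.

A spanning tree of links holds at a unique $x$. Call it \emph{active} if all its links are active there. Call a link $\{(i,a),(j,b)\}$ \emph{visible} if no pair of smaller indices has the same ratio $(a+c)/(b+c)$. Call $x$ \emph{simple} if its active links form a spanning tree once parallel links are merged, and each party has a positive index in some active link.

At a simple point there is no active triangle. As in Lemma \ref{regular}, the words with $x\in K_w(c)$ then correspond to orientations of the active links. By (F1) and (F2), exactly one of them is feasible and has $x_w(c)=x$, namely the one with all links directed away from party $1$. There is also exactly one active tree of visible links at $x$, obtained by taking the earliest link in each parallel class.

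Every feasible word has an active tree at $x_w(c)$, and each tree serves at most $n!$ words. We next bound the active trees at points that are not simple. There are $O(h^{2n-3})$ trees with a zero or repeated index. For any other such tree, an active link closes a cycle of length $k\ge3$, which is proper by the argument in (d). There are $O(h^{2k-3+\eps})$ proper $k$-cycles with $\Phi(c)=0$. For irrational $c$, this is Lemma \ref{product}. For $c=r/q$, the $a_s$ determine $\prod_s(qb_s+r)$, so the divisor bound gives $O(h^{k+\eps})$, and $k\le2k-3$. The other $n-k$ links of the tree have $O(h^{2(n-k)})$ choices. Hence the number of feasible words differs by $O(h^{2n-3+\eps})$ from the number of active trees of visible links.

By (\ref{sandwich}), we may count the trees of visible links with all times at most $H=h\pm n$. Fix the underlying tree on the parties. The map $z_{e,i}=p_i\tau_e$ is a bijection from $\Delta_n\times\mathbb R_{>0}^{n-1}$ onto $\mathbb R_{>0}^{2n-2}$, and the trees of links are the points with all coordinates in $\mathbb Z+c$. The coordinates $u_e,v_e$ of Lemma \ref{shape} show that its Jacobian is $\prod_{e=ij}(p_ip_j\tau_e)/(p_1\cdots p_n)$. By (\ref{cayley}), the regions $\{\tau_e\le H\text{ for all }e\}$ for the different trees have total volume
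\[
\frac{(H^2/2)^{n-1}}{(n-1)!}.
\]
If $c$ is irrational, every link with $a\ne b$ is visible by (\ref{unique}). By (\ref{dav}), the count is this volume plus $O(H^{2n-3})$.

If $c=r/q$, write $(qa+r,qb+r)=g(u,v)$ with $\gcd(u,v)=1$. The links with the same ratio correspond to the positive integers $g'\equiv g\pmod q$. So the link is visible exactly when $g\le q$. With $\mu$ the M\"obius function, the indicator of this event is $\sum_{d\mid g}\beta(d)$, where
\[
\beta(d)=\sum_{t\mid d,\ t\le q}\mu(d/t),\qquad|\beta(d)|\le q,\qquad\sum_{\gcd(d,q)=1}\frac{\beta(d)}{d^2}=\rho(c).
\]
Only $d\le qH$ prime to $q$ occur, and $d\mid g$ confines $a$ and $b$ to one residue class modulo $d$. Choose such a $d_e$ for each edge. By (\ref{dav}), the number of trees satisfying these divisibility conditions is the volume divided by $\prod_ed_e^2$, with error $O(H^{2n-3}\max_ed_e/\prod_ed_e^2)$. Summing with the weights $\prod_e\beta(d_e)$ gives $\rho(c)^{n-1}$ times the volume, with error $O(H^{2n-3}\log H)$.

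In both cases, the theorem follows from (\ref{relabel}) for fixed $c$ and induction on $n$.
\end{proof}

\end{document}
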